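# An inverse-polynomial dominance guarantee for weighted MAXSAT

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gutin, Vainshtein and Yeo [Discrete Applied Mathematics 129 (2003) 513–520] call a problem DOM-easy if some deterministic polynomial-time algorithm always returns a solution at least as good as an inverse-polynomial fraction of all solutions. They showed that MAXSAT is DOM-easy when the clauses are unweighted or have bounded length. Twitto [Discrete Optimization 5 (2008) 563–568] showed that the averaging method behind these results fails when both restrictions are dropped: an above-average assignment may dominate only $n+1$ of the $2^n$ assignments. We prove that weighted MAXSAT is nevertheless DOM-easy. For $m\ge2$ clauses with arbitrary lengths and weights, a deterministic polynomial-time algorithm finds an assignment dominating at least $2^n/m^C$ assignments, where $C$ is a (large) absolute constant. The algorithm returns the best member of a small-bias set that depends only on $n$ and $m$. The same guarantee holds for every real linear combination of $m$ conjunctions.

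*Keywords:* Combinatorial optimization; Domination analysis; Maximum satisfiability; Derandomization; Small-bias sets

## 1. Introduction

Domination analysis judges a heuristic by the rank of its solution among all solutions of the instance. If solutions can be sampled uniformly, a good rank is easy to obtain at random. The basic question is whether it can be guaranteed by an efficient deterministic algorithm.

The standard method is to construct a solution at least as good as the average, and then to prove that many solutions are no better than the average. This works for the traveling salesman problem [8], and for MAX CUT and MAX $r$-SAT [2,7]. Twitto [17] showed that it does not work for weighted MAXSAT. He gave an instance with $n$ variables and $n+1$ distinct clauses on which Johnson's algorithm, whose output is never below average, dominates just $n+1$ assignments. He also showed that the better of the all-true and all-false assignments may dominate just two. His results leave open whether the fault lies with these heuristics or with the problem.

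In this paper we show that it lies with the heuristics. We give a deterministic polynomial-time algorithm for weighted MAXSAT whose dominance ratio is inverse-polynomial in the number of distinct clauses. The ratio does not depend on the weights, the clause lengths or the number of variables.

Earlier work is reviewed in Section 1.1, and the terminology is fixed in Section 1.2. Section 2 states the results, Section 3 proves them, and Section 4 discusses what remains open.

### 1.1. Previous work

Glover and Punnen [5] asked for polynomial-time algorithms with an inverse-polynomial dominance ratio for the traveling salesman problem; see Gutin and Yeo [8]. Gutin, Vainshtein and Yeo [7] made this requirement the definition of a DOM-easy problem. They verified it for MAX CUT, for weighted MAX $r$-SAT with $r$ fixed, and for unweighted MAXSAT. Alon, Gutin and Krivelevich [2] improved the ratio for MAX $r$-SAT to a constant that is exponentially small in $r$. Twitto [17] proved that exponential decay in $r$ is unavoidable for Johnson's algorithm.

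The problem can also be approached through pseudorandomness, since the assignments exceeding a given value are those accepted by a weighted threshold of conjunctions. Generators for depth-two circuits of this kind go back to Luby, Veličković and Wigderson [9]. The generator of Servedio and Tan [15] allows arbitrary weights. It gives a ratio close to 1, but takes time $\exp(2^{O(\sqrt{\log s})})$ for circuits of size $s$. The seed length of the Meka–Zuckerman generator [10] is exponential in the degree, which here is the clause length. Goldreich and Wigderson [6] initiated the systematic study of hitting circuits that accept almost all inputs. Small-bias sets are due to Naor and Naor [11], and their behavior on CNF formulas is analyzed in [3]. We know of no published polynomial-time algorithm with an inverse-polynomial ratio for weighted MAXSAT.

Our proof borrows two ideas. The pruning procedure of Lemma 3.1 is modeled on the closure operations of Razborov [12] and Rossman [13]. The passage from a large family to unions of its members comes from Talagrand's discrete convexity problem [16]. The signed product kernel with which we detect such unions is of the type Friedgut [4] used for intersecting families. We also recall its use for Talagrand's problem in recent preprints of C. Li and of OpenAI, and we claim no novelty for it. All the facts we need about these tools are proved below.

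### 1.2. Definitions

A solution $x$ of a maximization problem with objective $g$ *dominates* a solution $y$ if $g(x)\ge g(y)$. The *dominance ratio* of $x$ is the fraction of all solutions that it dominates.

**Definition 1.1** ([7]). A problem is *DOM-easy* if there are a polynomial $P$ and a deterministic polynomial-time algorithm that returns, on each instance of size $s$, a solution of dominance ratio at least $1/P(s)$.

Write $[n]=\{1,\dots,n\}$. For $R\subseteq[n]$ and $x\in\{0,1\}^n$, put $\chi_R(x)=(-1)^{\sum_{i\in R}x_i}$.

**Definition 1.2.** A nonempty multiset $H$ of points of $\{0,1\}^n$ is *$\varepsilon$-biased up to order $k$* if the average of $\chi_R$ over $H$ has absolute value at most $\varepsilon$ whenever $1\le|R|\le k$. If this holds for all nonempty $R$, then $H$ is *$\varepsilon$-biased*.

We use one published construction: an $\varepsilon$-biased multiset of size $O(n^2/\varepsilon^2)$ can be built deterministically in time polynomial in $n/\varepsilon$ [1].

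## 2. Main results

An instance of weighted MAXSAT consists of clauses $C_1,\dots,C_m$ on $n$ Boolean variables, with weights $w_1,\dots,w_m$. All $2^n$ assignments are solutions, and $g(x)$ is the total weight of the clauses satisfied by $x$. A clause counts once towards $m$, whatever its weight. In algorithmic statements the weights are rational and written in binary. We assume $m\ge 2$, and we fix the absolute constant $C=6\cdot10^6$, which we have not tried to optimize.

**Theorem 2.1.** *Weighted MAXSAT is DOM-easy. More precisely, a deterministic polynomial-time algorithm finds, for every instance with $n$ variables and $m$ clauses, an assignment dominating at least $2^n/m^C$ assignments.*

The algorithm builds an $m^{-C}$-biased multiset and returns its best member. Its guarantee comes from the next theorem, in which the weights may have either sign.

**Theorem 2.2.** *Let $H\subseteq\{0,1\}^n$ be $m^{-C}$-biased up to order $C\log_2m$. For every instance with at most $m$ clauses and arbitrary real weights, the best assignment in $H$ has dominance ratio at least $m^{-C}$.*

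In the language of circuits, $H$ contains an accepted input of every weighted threshold of $m$ conjunctions that accepts more than a $1-m^{-C}$ fraction of its inputs.

Like the All-true All-false heuristic, our algorithm compares the members of a list chosen before the instance is seen. The argument of [17, Theorem 2.3] shows that such a list must have more than $m$ members. Thus its size cannot depend subpolynomially on $m$.

**Proposition 2.3.** *For every list of $h\le m$ distinct assignments, there is an instance with $h$ clauses on which the best member of the list dominates exactly $h$ assignments.*

Theorem 2.2 also applies to other problems of unbounded arity.

**Corollary 2.4.** *The guarantee of Theorem 2.1 holds for maximizing or minimizing, over $\{0,1\}^n$, any function given as a linear combination of $m$ conjunctions of literals. In particular, the following problems are DOM-easy, with no restriction on weights or arities:*

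1. *optimizing a polynomial in $0/1$ variables given by its list of monomials;*
2. *weighted Boolean MAX CSP with constraints given by decision trees;*
3. *weighted MAX NAE-SAT and weighted SET SPLITTING.*

It was shown in [17] that a good approximation ratio for MAXSAT does not imply a good dominance ratio. However, the two can always be had together.

**Corollary 2.5.** *Every approximation ratio achievable in deterministic polynomial time for MAXSAT with nonnegative weights is achievable together with dominance ratio $m^{-C}$.*

## 3. Proofs

We identify points of $\{0,1\}^n$ with subsets of $[n]$, and write $z^S=\prod_{i\in S}z_i$. A family of sets is *down-closed* if it contains all subsets of its members. A *random set of density $\rho$* contains each element of $[n]$ independently with probability $\rho$. Expectations over $z$ are uniform.

For a function $\varphi=\sum_R\hat\varphi(R)\chi_R$, put $\|\varphi\|=\sum_R|\hat\varphi(R)|$. Then
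$$\max_z|\varphi(z)|\le\|\varphi\|,\qquad \|\varphi\varphi'\|\le\|\varphi\|\,\|\varphi'\|,\qquad \|z^S\|=1 .$$
If $H$ is $\varepsilon$-biased up to order $k$ and $\varphi$ has degree at most $k$, then
$$\bigl|\mathbb E_{z\in H}\,\varphi(z)-\mathbb E_z\,\varphi(z)\bigr|\le\varepsilon\|\varphi\|. \tag{3.1}$$
Throughout this section,
$$L=\lceil\log_2m\rceil,\qquad d=8000L,\qquad M=4^d .$$
Thus $M$ is bounded by a fixed power of $m$.

Clauses longer than $d$ are rarely violated, so we would like to work in a region where they are all satisfied. There the objective is a polynomial with at most $M$ monomials. The difficulty is that its largest coefficients may belong to monomials that almost never equal 1 in this region. Lemma 3.1 therefore constructs a region in which each monomial is either impossible or not too rare. Lemma 3.2 then gives a test function, supported in the region, that detects the largest remaining coefficient. This function is close to one of polynomially bounded norm, to which (3.1) applies.

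A *system* assigns to each $W\subseteq[n]$ a down-closed family $\mathcal D_W$ of subsets of $[n]$, possibly empty, such that the membership of $U$ in $\mathcal D_W$ depends only on $U\cap W$. A set $S$ is *covered* if $S\subseteq U\cup V$ for some $W$ and some $U,V\in\mathcal D_W$.

Let $W,U,V$ be independent random sets of densities $1/50$, $1/3$, $1/3$, respectively. The *mass* of the system is $\Pr[U\in\mathcal D_W]$, and we put
$$\pi(S)=\Pr\bigl[\,U,V\in\mathcal D_W\ \text{ and }\ S\subseteq U\cup V\,\bigr].$$

**Lemma 3.1.** *Let $\mathcal A$ be a family of at most $m$ sets of size $d/4$, and let $\mathcal F$ be a family of at most $M$ sets of size at most $d$. There is a system such that:*

1. *the empty set is covered;*
2. *no member of $\mathcal A$ is covered;*
3. *every covered $S\in\mathcal F$ satisfies $\pi(S)\ge M^{-6}$.*

**Proof.** Begin with
$$\mathcal D_W=\bigl\{U:\ |U\cap A\cap W|<\tfrac12|A\cap W|\ \text{ for all }A\in\mathcal A\bigr\}.$$
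This is a system. It has property 2, since the union of two members of $\mathcal D_W$ cannot contain $A\cap W$.

To bound its mass, let $X_i$ equal $1$ if $i\in W\cap U$, equal $-1$ if $i\in W\setminus U$, and equal $0$ otherwise. The condition for $A$ fails exactly when $\sum_{i\in A}X_i\ge0$. We have
$$\mathbb E\,2^{X_i/2}=1-\frac1{50}\Bigl(1-\frac{2\sqrt2}{3}\Bigr)\le e^{-1/1000}.$$
By Markov's inequality, the condition for $A$ fails with probability at most $e^{-d/4000}=e^{-2L}$. Hence the mass is at least $1-2^Le^{-2L}>1/2$.

Now suppose that some $S\in\mathcal F$ is covered and has $\pi(S)<M^{-6}$. We shrink the system so that $S$ is no longer covered. For fixed $W$, let $\pi_W(S)$ be the probability defining $\pi(S)$, conditioned on $W$, and put
$$\alpha_W(T)=\Pr_U[\,U\in\mathcal D_W,\ T\subseteq U\,].$$
For each ordered partition $S=S_1\sqcup S_2$, with empty parts allowed, the independence of $U$ and $V$ gives
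$$\alpha_W(S_1)\,\alpha_W(S_2)\le\pi_W(S).$$
Select a part $T$ with $\alpha_W(T)\le\sqrt{\pi_W(S)}$, and mark all members of $\mathcal D_W$ that contain $T\cap W$. Since membership in $\mathcal D_W$ depends only on the coordinates in $W$, the sets just marked have probability
$$3^{|T\setminus W|}\alpha_W(T)\le3^d\sqrt{\pi_W(S)}.$$
Do this for every $W$ and every partition, and then delete all marked sets.

The result is again a system, and it does not cover $S$. Indeed, if $S\subseteq U\cup V$ with $U,V$ in the old family $\mathcal D_W$, then the partition $(S\cap U,\,S\setminus U)$ caused $U$ or $V$ to be marked. By Jensen's inequality, the mass decreases by at most
$$6^d\,\mathbb E_W\sqrt{\pi_W(S)}\le6^d\sqrt{\pi(S)}<6^dM^{-3}.$$

Repeat this step until property 3 holds. A set that is not covered never becomes covered, so property 2 persists and there are at most $M$ steps. The total loss of mass is at most $6^dM^{-2}=(3/8)^d<1/2$. Thus some $\mathcal D_W$ remains nonempty, which is property 1. $\square$

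**Lemma 3.2.** *Let $\mathcal A$ and $\mathcal F$ be as in Lemma 3.1, with $\mathcal F$ down-closed. Fix a system given by that lemma, and let $\mathcal K$ be the down-closed family of all covered subsets of $[n]$. Suppose that*
$$G(z)=\sum_{S\in\mathcal F\cap\mathcal K}c_Sz^S,\qquad \max_{S\in\mathcal F\cap\mathcal K}|c_S|=1 .$$
*Then there are functions $p,q:\{0,1\}^n\to\mathbb R$ such that:*

1. *$p$ vanishes outside $\mathcal K$;*
2. *$|\mathbb E_z[pG]|\ge M^{-11}$;*
3. *$q$ has degree at most $66d$, $\ \|q\|\le M^{77}$, and $\ \mathbb E_z(p-q)^2\le M^{-30}$.*

**Proof.** Obtain $u$ from $U$, and $v$ from $V$, by keeping each element independently with probability $1/2$. Then $W,u,v$ are independent, and $u,v$ have density $1/6$. Put $\lambda(0)=1$ and $\lambda(1)=-5$, so that
$$\mathbb E\,\lambda(u_i)=0,\qquad \mathbb E\,\lambda(u_i)^2=5 .$$
Define $\theta=\theta(u,v)\in\mathbb R^n$ by
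$$\theta_i=\frac{1-\lambda(u_i)\lambda(v_i)}2 .$$
Thus $\theta_i$ equals $0$, $3$ or $-12$ according as $i$ lies in neither, one or both of $u,v$. We evaluate $G$ at $\theta$ as a multilinear polynomial.

*Step 1: a second moment bound.* Choose $S^*\in\mathcal F\cap\mathcal K$ with $|c_{S^*}|=1$. Condition on $W,U,V$, and suppose that $S^*\subseteq U\cup V$. The variables $\theta_i$ are then independent, and $\theta_i=0$ for $i\notin U\cup V$. If $i$ lies in exactly one of $U,V$, then $\theta_i$ is uniform on $\{0,3\}$. If it lies in both, then $\theta_i$ is uniform on the list $0,3,3,-12$. In either case its mean $\mu_i$ satisfies $|\mu_i|=3/2$, and its variance is at least $9/4$.

Set the variables outside $U\cup V$ to zero and expand $G$ around the means:
$$\sum_{\substack{S\in\mathcal F\cap\mathcal K\\ S\subseteq U\cup V}}c_S\,y^S=\sum_{\substack{R\in\mathcal F\\ R\subseteq U\cup V}}b_R\prod_{i\in R}(y_i-\mu_i).$$
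Only members of $\mathcal F$ appear on the right, since $\mathcal F$ is down-closed. At $y=\theta$ the products on the right are orthogonal. Comparing coefficients of $y^{S^*}$ and applying Cauchy–Schwarz, we get
$$1\le\Bigl(\sum_R|b_R|(3/2)^{|R|}\Bigr)^2\le M\sum_Rb_R^2(9/4)^{|R|}\le M\,\mathbb E\bigl[G(\theta)^2\mid W,U,V\bigr].$$
If $U,V\in\mathcal D_W$, then $u,v\in\mathcal D_W$. Therefore
$$\mathbb E\bigl[\mathbf 1[u,v\in\mathcal D_W]\,G(\theta)^2\bigr]\ge\pi(S^*)/M\ge M^{-7}. \tag{3.2}$$

*Step 2: the test function.* For fixed $S$, the monomial $\theta^S$ is a linear combination of the indicators $\mathbf 1[u\cap S=S_1,\ v\cap S=S_2]$, where $S_1,S_2\subseteq S$. The absolute values of the coefficients sum to $(0+3+3+12)^{|S|}\le M^3$. Hence $G(\theta)$ is a combination of such indicators with absolute coefficient sum at most $M^4$.

Substitute this expansion for one of the two factors $G(\theta)$ in (3.2). We find $S\in\mathcal F$ and $S_1,S_2\subseteq S$ such that the functions
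$$h_W(u)=\mathbf 1[u\in\mathcal D_W,\ u\cap S=S_1],\qquad h'_W(v)=\mathbf 1[v\in\mathcal D_W,\ v\cap S=S_2]$$
satisfy
$$\bigl|\mathbb E[h_W(u)\,h'_W(v)\,G(\theta)]\bigr|\ge M^{-11}. \tag{3.3}$$
Fix these sets, and define
$$\kappa_{u,v}(z)=\prod_{i=1}^n\bigl(1+\lambda(u_i)\lambda(v_i)(-1)^{z_i}\bigr),\qquad p(z)=\mathbb E_{W,u,v}\bigl[h_W(u)\,h'_W(v)\,\kappa_{u,v}(z)\bigr].$$

If $z_i=1$ and $u_i=v_i=0$, then the $i$th factor of $\kappa_{u,v}(z)$ is zero. So a triple $W,u,v$ contributes to $p(z)$ only if $u,v\in\mathcal D_W$ and $z\subseteq u\cup v$. This proves property 1.

The $i$th factor of $\kappa_{u,v}$ has mean $1$ over $z_i$, and its product with $z_i$ has mean $\theta_i$. Hence $\mathbb E_z[\kappa_{u,v}(z)G(z)]=G(\theta)$, and property 2 follows from (3.3).

*Step 3: the Fourier coefficients of $p$.* Put $\lambda_R(u)=\prod_{i\in R}\lambda(u_i)$ and
$$\beta_W(R)=\mathbb E_u[h_W(u)\lambda_R(u)],\qquad \beta'_W(R)=\mathbb E_v[h'_W(v)\lambda_R(v)].$$
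Expanding $\kappa_{u,v}$ gives
$$\hat p(R)=\mathbb E_W\bigl[\beta_W(R)\,\beta'_W(R)\bigr].$$
The functions $5^{-|R|/2}\lambda_R$ form an orthonormal basis for the distribution of $u$. By Parseval's identity, $\sum_R5^{-|R|}\beta_W(R)^2\le1$, and the same holds for $\beta'_W$. By Cauchy–Schwarz,
$$\sum_R5^{-|R|}\,|\hat p(R)|\le1. \tag{3.4}$$

The function $h_W$ depends only on the coordinates in $W\cup S$. Thus $\beta_W(R)=0$ unless $R\setminus S\subseteq W$, an event of probability at most $50^{d-|R|}$. Since always $|\beta_W(R)\beta'_W(R)|\le5^{|R|}$, it follows that
$$5^{|R|}\,|\hat p(R)|\le25^{|R|}\,50^{d-|R|}=50^d\,2^{-|R|}. \tag{3.5}$$

Let $q=\sum_{|R|\le66d}\hat p(R)\chi_R$. By (3.4), $\|q\|\le5^{66d}\le M^{77}$. By (3.4) and (3.5),
$$\mathbb E_z(p-q)^2=\sum_{|R|>66d}\bigl(5^{|R|}|\hat p(R)|\bigr)\bigl(5^{-|R|}|\hat p(R)|\bigr)\le50^d\,2^{-66d}\le M^{-30}.$$
This proves property 3. $\square$

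**Proof of Theorem 2.2.** Since $L\le2\log_2m$, the multiset $H$ is $M^{-184}$-biased up to order $133d$. We may discard tautologies and repeated literals. Call a clause *long* if it has more than $d$ literals, and *short* otherwise.

We first choose an origin for the cube. Among any $d$ literals of a long clause, a uniform assignment satisfies fewer than $d/4$ with probability at most $e^{-d/8}$, by Hoeffding's inequality. As $me^{-d/8}<1$, some assignment $x^0$ satisfies at least $d/4$ literals of every long clause. Change variables by $x=x^0\oplus z$. This preserves the bias condition, and we keep the names $g$ and $H$ in the new coordinates.

Each long clause now contains the literals $\overline z_i$, $i\in A$, for some set $A$ of size $d/4$. It is therefore satisfied unless $A\subseteq z$. Let $\mathcal A$ contain one such set for each long clause. Let $\mathcal F$ consist of the empty set, all subsets of members of $\mathcal A$, and all subsets of the variable sets of short clauses. Then $\mathcal F$ is down-closed and $|\mathcal F|\le m2^d+1\le M$. Take $\mathcal K$ as in Lemma 3.2.

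Choose $t>\max_Hg$ so that $g$ takes no value in the interval $(\max_Hg,\,t]$, and put $f=g-t$. Then $f$ is nowhere zero and is negative on $H$. The assignments dominated by the best member of $H$ are exactly those with $f<0$.

Put
$$N(z)=\sum_{S\in\mathcal F\setminus\mathcal K}z^S .$$
This function takes nonnegative integer values, and it vanishes on $\mathcal K$ because $\mathcal K$ is down-closed. If $N(z)=0$, then all long clauses are satisfied, since $\mathcal A\subseteq\mathcal F\setminus\mathcal K$. Replace the long clauses in $f$ by the constant $1$, expand the short clauses in monomials, and delete the monomials indexed by $\mathcal F\setminus\mathcal K$. This gives a polynomial
$$G(z)=\sum_{S\in\mathcal F\cap\mathcal K}c_Sz^S$$
with $G(z)=f(z)$ whenever $N(z)=0$. Since $\emptyset\in\mathcal K$, we have $c_\emptyset=f(\emptyset)\ne0$. Multiplying $f$ by a positive constant, we may assume that $\max|c_S|=1$.

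Now let
$$\Psi=G-2MN .$$
Then $\Psi$ has degree at most $d$, and $\|\Psi\|\le M+2M^2\le M^3$. Where $N=0$ we have $\Psi=f$, and elsewhere $\Psi\le M-2M<0$. Consequently
$$\Psi<0\ \text{ on }H,\qquad \Psi=G=f\ \text{ on }\mathcal K. \tag{3.6}$$

Take $p$ and $q$ from Lemma 3.2. The function $q^2\Psi$ has degree at most $133d$ and satisfies $\|q^2\Psi\|\le M^{157}$. It is nonpositive on $H$, so (3.1) gives
$$\mathbb E_z[q^2\Psi]\le M^{-27}. \tag{3.7}$$
On the other hand, $p\Psi=pG$, because $p$ is supported on $\mathcal K$. Hence
$$|\mathbb E_z[q\Psi]|\ge M^{-11}-M^{-15}M^3\ge\tfrac12M^{-11}.$$
By Cauchy–Schwarz,
$$\mathbb E_z[q^2|\Psi|]\ge\frac{(\mathbb E_z[q\Psi])^2}{\mathbb E_z|\Psi|}\ge\tfrac14M^{-25}. \tag{3.8}$$
Subtracting (3.7) from (3.8) and dividing by two, we obtain
$$\mathbb E_z\bigl[q^2|\Psi|\,\mathbf 1[\Psi<0]\bigr]\ge\tfrac18M^{-25}-\tfrac12M^{-27}.$$
Outside $\mathcal K$ we have $q=q-p$, so those points contribute at most $M^3M^{-30}=M^{-27}$ to the left side. By (3.6),
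$$\mathbb E_z\bigl[q^2|\Psi|\,\mathbf 1[z\in\mathcal K,\ f<0]\bigr]\ge\tfrac18M^{-25}-\tfrac32M^{-27}\ge M^{-26}.$$
Finally, $q^2|\Psi|\le M^{157}$ at every point. Therefore $\Pr_z[f<0]\ge M^{-183}\ge m^{-C}$. $\square$

**Proof of Theorem 2.1.** Construct an $m^{-C}$-biased multiset $H$ of size $O(n^2m^{2C})$ as in [1]. Evaluate $g$ on $H$ and return a best member. This takes polynomial time, and Theorem 2.2 gives the ratio. The objects $x^0$, $\mathcal K$, $p$ and $q$ occur only in the analysis and are never computed. $\square$

**Proof of Proposition 2.3.** For each listed assignment, take with weight 1 the clause of length $n$ that it alone violates. Then $g=h-1$ on the list and $g=h$ elsewhere. $\square$

**Proof of Corollary 2.4.** The indicator of a conjunction is one minus the indicator of a clause. Theorem 2.2 allows weights of both signs, so the algorithm of Theorem 2.1 applies to the objective and to its negative.

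A monomial is a conjunction. A function computed by a decision tree is a linear combination of conjunctions, one for each leaf. A not-all-equal constraint, and in particular the constraint that a set be split, is one minus the sum of two conjunctions. In each case the number of conjunctions is polynomial in the size of the instance. $\square$

**Proof of Corollary 2.5.** Run the approximation algorithm and the algorithm of Theorem 2.1, and return the better assignment. Both guarantees are preserved when the objective value increases. $\square$

## 4. Conclusion

We have shown that weighted MAXSAT is DOM-easy, although its above-average solutions can be among the very worst. One explicit list of polynomial size works for all instances with $n$ variables and $m$ clauses.

Two questions remain. The first is quantitative. Our exponent $C$ settles the classification but is far too large for practical use, and we do not know whether a ratio of order $1/m$ can be reached in deterministic polynomial time. The second is whether the ratio can be bounded away from zero, as it can for MAX $r$-SAT with $r$ fixed. A ratio above $1/2$ would give a deterministic polynomial-time algorithm that finds a satisfying assignment of any CNF formula satisfied by at least half of all assignments. For that task, the best published running time known to us is slightly superpolynomial [14].
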